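# A short convergence proof for generalized compressive sensing matching pursuit

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of the error bound of Nguyen, Chin and Tran [8] for compressive sensing matching pursuit (CoSaMP) with a general loss. The algorithm addresses the problem

$$
\min_x L(x)\quad\text{subject to}\quad \|x\|_0\le k, \tag{1}
$$

where $L:\mathbb R^p\to\mathbb R$ is differentiable. The choice $L(x)=\|y-Ax\|_2^2$ gives the original CoSaMP of Needell and Tropp [7]. Under the restricted convexity and smoothness assumptions of [8], we obtain a contraction factor no larger than the one stated there, and a smaller noise coefficient.

We first recall the algorithm. For an integer $s$, let $v_s$ keep $s$ entries of $v$ of largest magnitude, with ties broken arbitrarily, and set the others to zero. Thus $v_s$ is a nearest $s$-sparse vector to $v$. For an index set $\Omega$, let $v_\Omega$ equal $v$ on $\Omega$ and zero elsewhere.

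> **Algorithm 1: Generalized CoSaMP.** Start from a $k$-sparse vector $x^0$. For $t=1,2,\dots$:
>
> 1. $u=\nabla L(x^{t-1})$
> 2. $\Gamma=\operatorname{supp}(u_{2k})$
> 3. $\widehat\Gamma=\Gamma\cup\operatorname{supp}(x^{t-1})$
> 4. $b=\operatorname{argmin}\{L(x):\operatorname{supp}(x)\subseteq\widehat\Gamma\}$
> 5. $x^t=b_k$

The assumptions bound the curvature of $L$ along sparse directions.

**Definition 1 (Restricted strong convexity (RSC)).** RSC holds at level $s$, with parameter $\rho_s^->0$, when for all $x$ and all $s$-sparse $h$,

$$
L(x+h)\ge L(x)+\langle\nabla L(x),h\rangle+\rho_s^-\|h\|_2^2. \tag{2}
$$

**Definition 2 (Restricted strong smoothness (RSS)).** RSS holds at level $s$, with parameter $\rho_s^+$, when for all $x$ and all $s$-sparse $h$,

$$
L(x+h)\le L(x)+\langle\nabla L(x),h\rangle+\rho_s^+\|h\|_2^2. \tag{3}
$$

Taking $h$ to be a coordinate vector shows that every RSS parameter is at least as large as every RSC parameter. Since $|\widehat\Gamma|\le 3k$, RSC at level $4k$ ensures that the minimizer in step 4 exists and is unique.

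The proof in [8] follows the plan of [7], as do the related analyses in [1, 9]. It estimates the part of the target $x^\star$ missed by $\widehat\Gamma$, converts this into a bound on $\|b-x^\star\|_2$, and loses a further factor in step 5. Here we instead compare the loss at three points: $x^\star$, $b$, and one $k$-sparse vector $w$ supported in $\widehat\Gamma$. The gap $L(w)-L(b)$ controls $x^t-b$, and the gap $L(b)-L(x^\star)$ controls $b-x^\star$. When the gaps are added, $L(b)$ cancels. The missed part of $x^\star$ never has to be estimated, and the noise enters only once.

The vector $w$ is one step of iterative hard thresholding, and the two properties we need from it are known. That its support lies in $\widehat\Gamma$ was observed by Bahmani, Raj and Boufounos [1, Section 3.1]; see also [4, Proposition 3]. The bound on its loss is the usual majorization argument, found in [3] and [2, (36)–(37)] for squared residuals and in [6] for general losses. Loss values were also used to control pruning by Jain, Tewari and Dhillon [4] for least squares, and by Jain, Tewari and Kar [5] for general losses with an enlarged sparsity level. Both treat algorithms that minimize again after pruning. The contribution of this note is to use $w$, rather than $x^\star$, as the competitor in step 5 and to add the two gaps. The proof relies on no outside result.

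**Theorem 1.** *Suppose that $L$ satisfies RSC at levels $2k$ and $4k$, and RSS at level $2k$. Let $x^\star$ be any $k$-sparse vector, and put $\lambda=\|\nabla L(x^\star)\|_\infty$. For every $t\ge1$, Algorithm 1 satisfies*

$$
\|x^t-x^\star\|_2\le\gamma_0\|x^{t-1}-x^\star\|_2+\frac{(\sqrt2+1)\lambda\sqrt k}{\rho_{4k}^-},
\qquad
\gamma_0:=\sqrt{\frac{2(\rho_{2k}^+-\rho_{2k}^-)}{\rho_{4k}^-}}. \tag{4}
$$

*In particular, the bound of [8, Theorem 1] holds: for any RSS parameter $\rho_k^+$ at level $k$,*

$$
\|x^t-x^\star\|_2\le\gamma\|x^{t-1}-x^\star\|_2+\lambda\sqrt k\left(\frac{\sqrt2+1}{\rho_{4k}^-}+\frac{3}{2\sqrt{\rho_{4k}^-\rho_k^+}}\right),
\qquad
\gamma:=2\sqrt{\frac{\rho_k^+(\rho_{2k}^+-\rho_{2k}^-)}{2(\rho_{4k}^-)^2}}. \tag{5}
$$

Iterating (4) and summing the geometric series gives linear convergence up to the noise level.

**Corollary 1.** *If the assumptions of Theorem 1 hold and $\gamma_0<1$, then*

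$$
\|x^t-x^\star\|_2\le\gamma_0^t\|x^0-x^\star\|_2+\frac{(\sqrt2+1)\lambda\sqrt k}{(1-\gamma_0)\rho_{4k}^-}.
$$

**Remark.**

1) Combining the two lemmas of [8] with its pruning inequality, as they are printed, gives a noise term at least twice the one in (5). The argument below establishes the constant as stated.

2) If $L(x)=\|y-Ax\|_2^2$ and $A$ has restricted isometry constants $\delta_s$ with $\delta_{4k}<1$, one may take $\rho_s^\pm=1\pm\delta_s$. Then $\gamma_0^2=4\delta_{2k}/(1-\delta_{4k})$, so Corollary 1 applies when $\delta_{4k}<1/5$. Analyses specific to least squares, such as [10], allow larger values of $\delta_{4k}$.

We now turn to the proof. It uses one lemma, which supplies the vector $w$ and is proved afterwards.

**Lemma 1.** *Under the assumptions of Theorem 1, at iteration $t$ there is a $k$-sparse vector $w$, supported in $\widehat\Gamma$, such that*

$$
L(w)-L(x^\star)\le(\rho_{2k}^+-\rho_{2k}^-)\|x^{t-1}-x^\star\|_2^2.
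$$

*Proof of Theorem 1.* Write $\rho=\rho_{4k}^-$ and take $w$ from Lemma 1. By step 4, $\nabla L(b)$ vanishes on $\widehat\Gamma$, which contains the support of $w-b$. Apply RSC at $b$, and then use that $x^t$ is a nearest $k$-sparse vector to $b$:

$$
L(w)-L(b)\ge\rho\|w-b\|_2^2\ge\rho\|x^t-b\|_2^2. \tag{6}
$$

Next, $b-x^\star$ is supported in $\Omega=\widehat\Gamma\cup\operatorname{supp}(x^\star)$, and $|\Omega|\le4k$. Put $a=(\nabla L(x^\star))_\Omega/(2\rho)$, so that $\|a\|_2\le\lambda\sqrt k/\rho$. RSC at $x^\star$ gives

$$
L(b)-L(x^\star)\ge2\rho\langle a,b-x^\star\rangle+\rho\|b-x^\star\|_2^2
=\rho\|b-x^\star+a\|_2^2-\rho\|a\|_2^2. \tag{7}
$$

Adding (6) and (7) and applying Lemma 1, we get

$$
\begin{aligned}
\|x^t-x^\star+a\|_2^2
&\le2\|x^t-b\|_2^2+2\|b-x^\star+a\|_2^2\\
&\le\frac2\rho\big(L(w)-L(x^\star)\big)+2\|a\|_2^2\\
&\le\gamma_0^2\|x^{t-1}-x^\star\|_2^2+2\|a\|_2^2.
\end{aligned}
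$$

Taking square roots and using the triangle inequality yields

$$
\|x^t-x^\star\|_2\le\gamma_0\|x^{t-1}-x^\star\|_2+(\sqrt2+1)\|a\|_2,
$$

which proves (4). Since $\gamma=\gamma_0\sqrt{\rho_k^+/\rho}\ge\gamma_0$, the bound (5) follows. ∎

*Proof of Lemma 1.* Write $x=x^{t-1}$ and $v=x-u/(2\rho_{2k}^+)$. Let $w=v_k$, with ties broken in favor of $\widehat\Gamma$.

We first check that $w$ is supported in $\widehat\Gamma$. If $|\Gamma|<2k$, then $u$ vanishes outside $\Gamma$, so $v$ itself is supported in $\widehat\Gamma$. Otherwise $\Gamma\setminus\operatorname{supp}(x)$ contains at least $k$ indices $i$. Each satisfies $|v_i|\ge|v_j|$ for all $j\notin\widehat\Gamma$, because $v=-u/(2\rho_{2k}^+)$ outside $\operatorname{supp}(x)$. Hence no such $j$ is selected.

Now consider the quadratic

$$
Q(z)=L(x)+\langle u,z-x\rangle+\rho_{2k}^+\|z-x\|_2^2.
$$

It differs from $\rho_{2k}^+\|z-v\|_2^2$ by a constant, so $w$ minimizes it among $k$-sparse vectors. Both $w-x$ and $x^\star-x$ are $2k$-sparse. Using RSS for the first inequality and RSC for the last,

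$$
L(w)\le Q(w)\le Q(x^\star)\le L(x^\star)+(\rho_{2k}^+-\rho_{2k}^-)\|x-x^\star\|_2^2. \qquad\blacksquare
$$

## References

[1] S. Bahmani, B. Raj and P. T. Boufounos. Greedy sparsity-constrained optimization. *Journal of Machine Learning Research*, 14:807–841, 2013.

[2] T. Blumensath. Compressed sensing with nonlinear observations and related nonlinear optimisation problems. arXiv:1205.1650, 2012.

[3] R. Garg and R. Khandekar. Gradient descent with sparsification: an iterative algorithm for sparse recovery with restricted isometry property. *Proceedings of ICML*, 2009.

[4] P. Jain, A. Tewari and I. S. Dhillon. Orthogonal matching pursuit with replacement. arXiv:1106.2774, 2011.

[5] P. Jain, A. Tewari and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. arXiv:1410.5137, 2014.

[6] H. Liu and R. Foygel Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. arXiv:1804.08841, 2018.

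[7] D. Needell and J. A. Tropp. CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. *Applied and Computational Harmonic Analysis*, 26(3):301–321, 2009.

[8] N. H. Nguyen, S. Chin and T. D. Tran. Generalized compressive sensing matching pursuit algorithm. Note.

[9] N. Nguyen, D. Needell and T. Woolf. Linear convergence of stochastic iterative greedy algorithms with sparse constraints. arXiv:1407.0088, 2014.

[10] J. Shen and P. Li. A tight bound of hard thresholding. arXiv:1605.01656, 2016.
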